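# A Constant-Factor Bicriteria Approximation for Metric Facility Location with General Cost Functions of a Fixed Number of Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Shu, Song, Xu, and Zhang introduced a single-sourcing location model in which the cost of a facility is an arbitrary nondecreasing function of κ aggregated retailer attributes. Feasibility alone is NP-hard, so a polynomial-time guarantee must tolerate some overload. We consider the metric case, with attributes that do not depend on the serving facility and transportation costs equal to retailer size times distance. For every fixed κ and ε > 0, we give a deterministic polynomial-time algorithm whose cost is within a constant C(κ, ε) of the optimum. Each facility pays for a planned load vector. In the ℓ₁ norm, its true load exceeds the plan by at most ε times the size of the plan plus ε times the largest retailer size. No concavity, convexity, or separability is assumed, and facility sizes may differ arbitrarily. When all attributes lie in a fixed positive range, the overload is a factor of 1 + ε in every attribute. We also show that, unless P = NP, two attributes already force a ratio of Ω(log(1/ε)), and that a purely multiplicative overload is unattainable for unrestricted attributes.

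**Key words:** Approximation Algorithms; Facility Location; Nonconvex Costs; Single Sourcing

## 1 Introduction

The cost of running a facility often depends on several totals at once, such as the demands for different products, or the mean and the variance of demand. Ni et al. (2021) capture this by letting the facility cost be any nondecreasing function of κ such totals. Their framework contains hard capacities, congestion, risk pooling, and economies and diseconomies of scale. They solve it by branch-and-price. They also observe that the known constant-ratio algorithms for their model need concave or submodular costs, and that even the capacitated special case admits only bicriteria guarantees. This raises the question of whether the general model has a bicriteria guarantee with a constant cost ratio.

Earlier work leaves three obstacles.

- **Several attributes.** For one attribute and splittable demand, Mahdian and Pál (2003) obtain a constant ratio for arbitrary nondecreasing costs. With two attributes, the loads that a facility can afford are no longer totally ordered. It may be able to make either of two products but not both.
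- **Nonconvexity at many scales.** An average of two affordable loads may be far from affordable. The rounding error of one large facility can exceed the entire load of many small ones.
- **Single sourcing.** A facility with a few large retailers cannot take one more within a small overload, so its rounding errors must be removed exactly.

The last obstacle is serious even for a single hard capacity. Shmoys et al. (1997) obtain a constant ratio with a constant-factor violation of uniform capacities, and Behsaz et al. (2016) reduce the violation to 4/3. With violation 1 + ε, Bateni and Hajiaghayi (2012) obtain ratio O(log n), in polynomial time for uniform capacities and in quasi-polynomial time otherwise.

Other results assume concave costs (Hajiaghayi et al., 2003), submodular costs (Elmachtoub et al., 2026), or costs determined by the set of products offered (Ravi and Sinha, 2010). The recent constant ratio of Dabas (2026) for hard capacities with outliers concerns unit demands and one attribute. We know of no earlier constant ratio with arbitrarily small overload for general costs of two or more attributes.

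This paper overcomes all three obstacles for any fixed κ. We assume metric transportation costs proportional to retailer size, and facility-independent attributes. The overload is ε times the sum of the planned load and the largest retailer size. Even for κ = 1, this improves the ratio of Bateni and Hajiaghayi to a constant, in polynomial time and for arbitrary capacities, provided each retailer fits in each facility.

The main idea is to replace the vector problem by finitely many scalar ones. We prove that if the options of each facility lie in a bounded neighborhood, then a fixed set of price vectors suffices: any network that supports the resulting scalar transportation problems supports a fractional vector solution with constant congestion. We then bring large facilities into this form and remove the remaining integrality obstructions.

Section 2 states the main theorem and reduces it to a model with unit retailers. Section 3 solves that model. Section 4 gives two hardness results, and Section 5 concludes. All proofs are in Appendix A.

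## 2 Problem Description and Formulations

We write $\|\cdot\|$ for the $\ell_1$ norm, $x^+$ for the componentwise positive part, and $\mathbf 1$ for the all-ones vector.

**Sets**

- $J$: candidate facilities.
- $I$: retailers. Both sets lie in a metric space with distances $d$, and locations may coincide.

**Cost Parameters and Functions**

- $b_i\in\mathbb Q_+^\kappa\setminus\{0\}$: attributes of retailer $i$. Put $b(S)=\sum_{i\in S}b_i$ and $b_{\max}=\max_i\|b_i\|$.
- $t_{ij}=\|b_i\|\,d_{ij}$: cost of serving $i$ from $j$.
- $F_j\ge0$: fixed cost of opening $j$.
- $\Gamma_j:\mathbb R_+^\kappa\to[0,\infty]$: nondecreasing facility cost, given by a polynomial-time value oracle.

Model $\mathcal P$ asks for a partition $(S_j)_{j\in J}$ of $I$ that minimizes

$$\sum_{j:S_j\ne\emptyset}\Big(F_j+\Gamma_j(q_j)+\sum_{i\in S_j}t_{ij}\Big)\tag{1}$$

with $q_j=b(S_j)$. We assume that its optimal value OPT is finite.

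An **ε-solution** is a partition together with a *plan* $q_j\in\mathbb R_+^\kappa$ for each open facility such that

$$\big\|(b(S_j)-q_j)^+\big\|\le\varepsilon\,(\|q_j\|+b_{\max}).\tag{2}$$

Its cost is (1).

**Theorem 1.** *For every fixed κ and $\varepsilon\in(0,1]$, there are a constant $C(\kappa,\varepsilon)$ and a deterministic polynomial-time algorithm that finds an ε-solution of $\mathcal P$ of cost at most $C(\kappa,\varepsilon)\,\mathrm{OPT}$.*

If $t_{ij}$ is only within a fixed factor of $\|b_i\|d_{ij}$, the theorem holds with a larger constant. In three applications, (2) takes a simpler form.

**Corollary 1.** *Fix κ, $\varepsilon\in(0,1]$, and $\Delta\ge1$. In each case below, a partition of cost $O(\mathrm{OPT})$ can be found in polynomial time.*

*(a) Comparable attributes. All $b_i^k$ lie in $[1,\Delta]$, and the cost is (1) with $q_j=b(S_j)/(1+\varepsilon)$.*

*(b) Nonuniform hard capacities. Here κ = 1, facility $j$ has any capacity $C_j\ge b_{\max}$, and its load may be up to $(1+\varepsilon)C_j$.*

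*(c) Bounded integer loads. The $b_i$ are integral, and $\Gamma_j(q)=\infty$ for $\|q\|>\Delta$. The cost is the true cost, with no overload.*

Both families of test instances in Ni et al. (2021), production and capacity planning, fall under case (a).

We prove Theorem 1 through a **unit model** $\mathcal U$. It has $n$ retailers, each of one of $T$ types, and $a_i\in\mathbb Z_+^T$ is the unit vector of the type of $i$. Assigning $i$ to $j$ costs $d_{ij}$. A facility with type counts $x$ pays $G_j(x)\in[0,\infty]$, where $G_j$ is nondecreasing and $G_j(0)=0$.

A **δ-solution** of $\mathcal U$ is an assignment, with counts $x_j$, together with plans $p_j\in\mathbb Z_+^T$ satisfying $\|(x_j-p_j)^+\|\le\delta\|p_j\|$. Facility $j$ then pays $G_j(p_j)$.

**Proposition 1.** *Theorem 1 holds if, for all fixed $T$ and $\delta\in(0,1]$, a δ-solution of $\mathcal U$ within a constant factor of the optimum can be found in deterministic polynomial time.*

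This reduction is the only source of the term $b_{\max}$ in (2).

## 3 The Unit Model

In this section and its proofs, OPT refers to $\mathcal U$, and hidden constants depend only on $T$ and δ. We may assume that δ is rational. Set

$$\gamma=\delta^2/4,\qquad K=\lceil 2T/\gamma\rceil,\qquad K'=\lceil 2TK/\gamma\rceil .$$

Let $V$ be the disjoint union of $I$ and $J$. Put $a_j=0$ for $j\in J$, and $a(W)=\sum_{v\in W}a_v$.

A flow $f\ge0$ on the ordered pairs of $V$ *serves* demands $D\ge0$ by capacities $U\ge0$ if $D_v+\mathrm{in}_v-\mathrm{out}_v\le U_v$ at every node. Its cost is $\sum f_{uv}d_{uv}$. Vector demands use one flow per coordinate. For integer data, a cheapest flow can be taken integral, and path decomposition turns it into an assignment of no greater cost.

The algorithm gives each facility a *budget* $\varphi\ge0$. Define

$$A_j(\varphi)=\{p\in\mathbb Z_+^T:\|p\|\le n,\ G_j(p)\le\varphi\},\qquad u_j(\varphi)=\max_{p\in A_j(\varphi)}\|p\|,$$

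$$Q_j(\varphi)=\{x\in\mathbb Z_+^T:\ \|(x-p)^+\|\le\gamma\,u_j(\varphi)\text{ for some }p\in A_j(\varphi)\}.$$

The set $Q_j(\varphi)$ is downward closed, grows with $\varphi$, and contains $A_j(\varphi)$. Its vectors have norm at most $2u_j(\varphi)$. Since $T$ is fixed, these sets and their Minkowski sums have polynomial size and can be computed by dynamic programming.

### 3.1 From Scalar Flows to Vector Flows

Call a set *narrow* if it has the form $z+B'$, where $z\in\mathbb Z_+^T$ and $B'$ is a nonempty subset of $\{p\in\mathbb Z_+^T:\|p\|\le K\}$. Write $h_B(\pi)=\max_{p\in B}\pi\cdot p$. Every retailer $v$ is given the narrow set $B_v=\{0\}$.

**Proposition 2.** *There are a finite set $\Lambda\subset\mathbb Z_+^T\setminus\{0\}$ and a constant $C_0$, depending only on $T$ and $K$, with the following property. Let $B_v$, $v\in V$, be narrow sets. Suppose that for each $\ell\in\Lambda$, a flow $f^\ell$ serves the demands $\ell\cdot a_v$ by the capacities $h_{B_v}(\ell)$. Let $c_e$ be the total of these flows on the unordered pair $e$. Then there are $\bar x_v\in\operatorname{conv}B_v$ and a vector flow that serves $a$ by $\bar x$ and sends at most $C_0c_e$ of each type over each pair $e$.*

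The scalar flows can be taken integral. The pairs that they use then form a graph whose *total length* is at most their cost. We can therefore afford to send a constant amount of extra flow over every edge of this graph, which is not true of the support of an arbitrary fractional solution.

### 3.2 Committing the Large Facilities

A small facility already has a narrow set of options. A large facility must be committed to one plan that works for all $\ell\in\Lambda$ simultaneously.

**Proposition 3.** *In polynomial time one can find budgets $\varphi_j$ with sum $O(\mathrm{OPT})$ and narrow sets $B_j\subseteq Q_j(\varphi_j)$ such that, for each $\ell\in\Lambda$, the demands $\ell\cdot a_v$ can be served by the capacities $h_{B_v}(\ell)$ at cost $O(\mathrm{OPT})$.*

The proof groups the facilities according to the flows of a linear program. Either a group belongs to a collection large enough to absorb its rounding error, or it is nearly isolated and can be treated by dynamic programming. If the dynamic program fails, it yields a violated inequality. This round-or-cut scheme follows Carr et al. (2000) and An et al. (2017). Demirci and Li (2016) use it with local constraints for capacitated k-median.

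### 3.3 Self-Sufficient Components

Apply Proposition 2 to cheapest integral flows for the sets of Proposition 3. Let $N$ be the graph on $V$ formed by the pairs with $c_e>0$. Each component of $N$ can serve its own retailers fractionally, but obstructions such as parity may prevent it from doing so integrally.

Call a facility a *root* if $u_j(\varphi_j)\ge K'$. Call $W\subseteq V$ *self-sufficient* if it contains a root or if $a(W)\in\sum_{j\in W\cap J}Q_j(\varphi_j)$. This property survives disjoint unions and budget increases.

**Proposition 4.** *In polynomial time one can raise the budgets by $O(\mathrm{OPT})$ in total, and add edges of total length $O(\mathrm{OPT})$ to $N$, so that every component becomes self-sufficient.*

The proof adapts the moat growing of Agrawal et al. (1995) and Goemans and Williamson (1995). Their degree argument needs inactive clusters not to be leaves, which can fail here. We bound the number of such leaves by showing that each repair changes only a constant number of facilities.

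### 3.4 Solving the Unit Model

It remains to round $\bar x$ along a spanning tree of each component and to repair the constant shortfall that is left.

**Theorem 2.** *For every fixed $T$ and $\delta\in(0,1]$, a δ-solution of $\mathcal U$ of cost $O(\mathrm{OPT})$ can be found in deterministic polynomial time.*

Together with Proposition 1, this proves Theorem 1.

## 4 Limits of Approximation

For one attribute and unit demands, the ratio of Mahdian and Pál is an absolute constant and needs no overload. The next theorem shows that the general model behaves differently.

**Theorem 3.** *Let κ = 2, $F_j=0$, and let each $\Gamma_j$ take values in $\{0,\infty\}$.*

*(a) There is $c>0$ such that, for every sufficiently small fixed ε, it is NP-hard to find an ε-solution of cost at most $c\log(1/\varepsilon)\,\mathrm{OPT}$. This holds even if all attributes lie in $[1,2]$.*

*(b) For every fixed $\lambda\ge1$ and unrestricted attributes, it is NP-hard to find a partition with $\Gamma_j(b(S_j)/\lambda)<\infty$ for all open $j$, even when $\mathrm{OPT}=0$.*

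Thus the constant in Theorem 1 must depend on ε, and the restriction on the attributes in Corollary 1(a) cannot simply be dropped.

## 5 Conclusions

In the metric model of Section 2, monotonicity alone gives a constant cost ratio once κ is fixed and the overload (2) is allowed. The result concerns approximability. The constant and the degree of the running time grow very quickly with κ and 1/ε, so the algorithm is not a practical substitute for branch-and-price.

Two questions remain open. The first is the true growth of $C(\kappa,\varepsilon)$. The second is whether $b_{\max}$ can be removed from (2) when retailer sizes vary without bound.

## References

Abrams, Z., Meyerson, A., Munagala, K., and Plotkin, S. (2002). On the Integrality Gap of Capacitated Facility Location. Report CMU-CS-02-199.

Agrawal, A., Klein, P., and Ravi, R. (1995). When Trees Collide. *SIAM Journal on Computing* **24**.

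An, H.-C., Singh, M., and Svensson, O. (2017). LP-Based Algorithms for Capacitated Facility Location. *SIAM Journal on Computing* **46**.

Arkin, E.M., et al. (2015). Choice Is Hard. *ISAAC*.

Awerbuch, B. (1985). Complexity of Network Synchronization. *Journal of the ACM* **32**.

Bárány, I. and Grinberg, V.S. (1981). On Some Combinatorial Questions in Finite-Dimensional Spaces. *Linear Algebra and its Applications* **41**.

Bateni, M. and Hajiaghayi, M. (2012). Assignment Problem in Content Distribution Networks: Unsplittable Hard-Capacitated Facility Location. *ACM Transactions on Algorithms* **8**.

Behsaz, B., Salavatipour, M.R., and Svitkina, Z. (2016). New Approximation Algorithms for the Unsplittable Capacitated Facility Location Problem. *Algorithmica* **75**.

Carr, R.D., Fleischer, L.K., Leung, V.J., and Phillips, C.A. (2000). Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems. *SODA*.

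Dabas, R. (2026). A Constant-Factor Approximation for Capacitated Facility Location with Outliers. arXiv:2611.04094.

De Loera, J.A., Hemmecke, R., Onn, S., and Weismantel, R. (2008). N-Fold Integer Programming. *Discrete Optimization* **5**.

Demirci, G. and Li, S. (2016). Constant Approximation for Capacitated k-Median with (1+ε)-Capacity Violation. *ICALP*.

Elmachtoub, A.N., Natura, B., and Neuwohner, M. (2026). Settling the Approximability of Submodular Facility Location. arXiv:2610.18828.

Fefferman, C. and Shvartsman, P. (2018). Sharp Finiteness Principles for Lipschitz Selections. *Geometric and Functional Analysis* **28**.

Goemans, M.X. and Williamson, D.P. (1995). A General Approximation Technique for Constrained Forest Problems. *SIAM Journal on Computing* **24**.

Hajiaghayi, M., Mahdian, M., and Mirrokni, V.S. (2003). The Facility Location Problem with General Cost Functions. *Networks* **42**.

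Jain, K. and Vazirani, V.V. (2001). Approximation Algorithms for Metric Facility Location and k-Median Problems Using the Primal-Dual Schema and Lagrangian Relaxation. *Journal of the ACM* **48**.

Kao, M.-J. (2021). Improved LP-Based Approximation Algorithms for Facility Location with Hard Capacities. arXiv:2102.06613.

Mahdian, M. and Pál, M. (2003). Universal Facility Location. *ESA*.

Ni, W., Shu, J., Song, M., Xu, D., and Zhang, K. (2021). A Branch-and-Price Algorithm for Facility Location with General Facility Cost Functions. *INFORMS Journal on Computing* **33**.

Petrank, E. (1994). The Hardness of Approximation: Gap Location. *Computational Complexity* **4**.

Ravi, R. and Sinha, A. (2010). Approximation Algorithms for Multicommodity Facility Location Problems. *SIAM Journal on Discrete Mathematics* **24**.

Shmoys, D.B., Tardos, É., and Aardal, K. (1997). Approximation Algorithms for Facility Location Problems. *STOC*.

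## Appendix A. Proofs

We use two deterministic polynomial-time algorithms as subroutines.

- Metric uncapacitated facility location with weighted clients has a 3-approximation (Jain and Vazirani, 2001).
- Metric *universal facility location*, which is $\mathcal U$ with $T=1$, has a constant-factor approximation with no overload (Mahdian and Pál, 2003).

### A.1 Four Lemmas

The first lemma is due to Abrams et al. (2002), up to constants. We include a proof along the lines of Kao (2021).

**Lemma 1.** *In a metric space, let clients $v$ have demands $R_v>0$, and let sites $s$ have costs $c_s$ and capacities $U_s$. Suppose that*

$$0<y_s\le1,\qquad 0\le x_{vs}\le y_s,\qquad \sum_sx_{vs}=1,\qquad \sum_vR_vx_{vs}\le U_sy_s.$$

*Put $Z=\sum c_sy_s+\sum R_vx_{vs}d_{vs}$. In polynomial time one can open sites and serve all demand splittably, with load at most $4U_s$ at each open site and total cost at most $10Z$.*

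*Proof.* Let $\bar d_v=\sum_sx_{vs}d_{vs}$ and $P_s=c_sy_s+\sum_vR_vx_{vs}(d_{vs}+\bar d_v)$. Then $\sum P_s\le2Z$.

Ship the demand to the sites according to $x$. Let $\lambda_s$, initially 1, be the unserved fraction of the stock that active clients have at $s$. Here a client is *active* while $\sum_s\lambda_sx_{vs}\ge1/2$. Put $W_s=\sum_{v\text{ active}}R_vx_{vs}$.

While some client is active, open a site $s$ that minimizes $P_s/W_s$ among those with $\lambda_sW_s>0$. For each active $v$ and each site $s'$, move $R_v(x_{vs}/y_s)\lambda_{s'}x_{vs'}$ units from $s'$ through $v$ to $s$, and serve them there. At most $\lambda_{s'}W_{s'}$ units leave $s'$. Take them proportionally from the active clients' stock, so that $\lambda_{s'}$ falls by some $\Delta_{s'}$.

The total moved is $\sum\Delta_{s'}W_{s'}$, and it lies between $W_s/(2y_s)$ and $W_s/y_s\le U_s$. The cost of opening and moving is therefore at most

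$$\frac{P_s}{y_s}\le 2\frac{P_s}{W_s}\sum_{s'}\Delta_{s'}W_{s'}\le2\sum_{s'}\Delta_{s'}P_{s'}.$$

Then let $s$ serve the rest of its own stock, which is at most $U_s$, and set $\lambda_s=0$.

Each site opens at most once, and the total cost is at most $Z+2\sum P_s\le 5Z$. At the end, every client is more than half served. Scale up each client's service by a factor of at most 2. ∎

The next lemma is a weighted form of ball growing (Awerbuch, 1985).

**Lemma 2.** *Fix $\eta\in(0,1)$. Consider a multigraph in a metric space, with edge weights $f_e>0$ and node masses $m_v>0$, where $m_v$ is at least the weighted degree of $v$. In polynomial time one can partition the nodes into an ordered list of groups. Each group $S$ has a center $c_S$, whose mass is largest among $S$ and all later groups, and a radius $\rho_S=\max_{v\in S}d(c_S,v)$. Each group receives one of three labels:*

- *full: $m(S)\ge m_{c_S}/\eta$;*
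- *closed: the edges with exactly one end in $S$, other than those to earlier closed groups, weigh at most $\eta\, m(S)$;*
- *leaning: $S$ has a parent $P(S)$, which is an earlier group that is not closed.*

*Moreover,*

$$\sum_Sm(S)\rho_S+\sum_{S\text{ leaning}}m_{c_S}\,d(c_S,c_{P(S)})=O_\eta\Big(\sum_ef_ed_e\Big).\tag{3}$$

*Proof.* Start a group $S=\{c\}$ at an ungrouped node of largest mass. Let $X$ be the set of edges between $S$ and the remaining ungrouped nodes. Let $Y$ be the set of edges between $S$ and earlier groups that are not closed. Repeatedly apply the first applicable rule.

1. If $m(S)\ge m_c/\eta$, label $S$ full and stop.
2. If $f(X)+f(Y)\le\eta\, m(S)$, label $S$ closed and stop.
3. If $f(Y)>\eta\, m(S)/2$, label $S$ leaning and stop. Its parent is the group $P_e$ at the other end of an edge $e\in Y$ that minimizes $d_e+\rho_{P_e}$.
4. Otherwise $f(X)>\eta\, m(S)/2$. The edges of $X$ of length at most $2\sum_Xf_ed_e/f(X)$ carry at least half its weight, so their outer ends have mass more than $\eta\, m(S)/4$. Add these ends one at a time until $m(S)$ has grown by a factor of at least $1+\eta/4$.

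Rule 4 is applied $O_\eta(1)$ times per group, and $m(S)\le3m_c/\eta$ throughout. Each application raises the radius by at most $4\sum_Xf_ed_e/(\eta m_c)$. Hence $m(S)\rho_S$ is $O_\eta(1)$ times the cost of the edges incident to $S$. This bounds the first sum in (3).

For a leaning group, averaging over $Y$ gives

$$m_c\,d(c,c_{P(S)})\le m_c\rho_S+\frac2\eta\sum_{e\in Y}f_e(d_e+\rho_{P_e}).$$

Each edge occurs in at most one of these sums, and the edges incident to a group $P$ weigh at most $m(P)$. This bounds the second sum. ∎

The third lemma is the Shapley–Folkman argument, iterated as in Bárány and Grinberg (1981).

**Lemma 3.** *Let each node $v$ of a rooted tree have a finite set $B_v\subset\mathbb Z^T$ and a rational point $\bar x_v\in\operatorname{conv}B_v$. In polynomial time one can choose $p_v\in B_v$ so that every set $W$ consisting of a node and its descendants satisfies*

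$$\Big\|\sum_{v\in W}(p_v-\bar x_v)\Big\|\le T\max_{v\in W}\operatorname{diam}B_v .$$

*Proof.* Write each $\bar x_v$ as a convex combination, and call $v$ undecided if its combination uses more than one point. Process the sets $W$ from the leaves upward. At $W$, replace the combinations of its undecided nodes by a basic solution that preserves their vector sum. There are $T$ equations besides one per node, so at most $T$ nodes of $W$ remain undecided.

At that moment the sum over $W$ has its original value, and only these nodes of $W$ can change later. After processing the root, decide the remaining nodes arbitrarily. ∎

The last lemma is the Graver-basis argument of n-fold integer programming (De Loera et al., 2008). The *shortfall* of a vector $x$ with respect to $a$ is $\|(a-x)^+\|$.

**Lemma 4.** *For fixed $T$ and $R$ there is a constant $C_1$ with the following property. Let $a,x_j,x_j'\in\mathbb Z^T$ satisfy $\|x_j-x_j'\|\le R$ and $\sum x_j'\ge a$, and let $\sum x_j$ have shortfall at most $R$. Then replacing at most $C_1$ of the $x_j$ by $x_j'$ makes the sum at least $a$. The replacements can be found in polynomial time.*

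*Proof.* The shortfall is an integer, so it suffices to lower a positive shortfall using $O(1)$ replacements and then repeat.

Put $z_j=x_j'-x_j$ and $s=\sum z_j$. Append to the list $(z_j)$ exactly $\|s\|$ signed unit vectors with sum $-s$. Split the resulting zero-sum list into minimal zero-sum sublists. Its entries come from a fixed finite set, so by Dickson's lemma these sublists have bounded length.

Let $s^k$ be the sum of the $z_j$ in sublist $k$. Then $\sum_ks^k=s$, and each coordinate of $s^k$ is zero or has the sign of that coordinate of $s$. The shortfall $g$ is separable and convex. With $x=\sum x_j$, it follows that

$$\sum_k\big(g(x+s^k)-g(x)\big)\le g(x+s)-g(x)<0 .$$

So some sublist lowers the shortfall. Exhaustive search finds the replacements. ∎

### A.2 Proof of Proposition 1

Rescale so that $b_{\max}=1$. We may assume that ε is rational, and we put $\beta=\varepsilon/10$.

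The *direction* $\omega_i$ of retailer $i$ is $b_i/\|b_i\|$ with each coordinate rounded down to a multiple of $\beta/\kappa$. Thus $\|b_i\|\omega_i\le b_i$ and $\|\omega_i\|\ge1-\beta$. Let $H$ be the number of possible directions, and put $\theta=\beta/H$. Call $i$ *small* if $\|b_i\|<\beta\theta$.

**The unit instance.** A retailer that is not small becomes a unit with *nominal vector* $s_i\omega_i$. Here $s_i$ is $\|b_i\|$ rounded down to a multiple of $\beta^2\theta$.

For the small retailers, approximately solve uncapacitated facility location with opening costs $F_j+\Gamma_j(0)$. This costs at most $3\,\mathrm{OPT}$. Call the opened facilities *hubs*. At each hub, greedily bundle its retailers of each direction $\omega$ into packets of total size in $[\theta,(1+\beta)\theta]$. The leftover retailers have total size less than $H\theta=\beta$ and stay at the hub. Each packet becomes a unit at the hub with nominal vector $\theta\omega$.

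The type $t$ of a unit records its nominal vector $\nu_t$ and whether it is a packet. The number of types is bounded in terms of κ and ε. A unit of type $t$ with true vector $b$ satisfies

$$\nu_t\le b,\qquad\|b-\nu_t\|\le2\beta\|b\|,\qquad\beta\theta\le\|b\|\le1 .$$

Let $\nu(p)=\sum p_t\nu_t$. Let $q(p)$ be the same sum with $p_t$ replaced by $(p_t-1)^+$ for packet types. Then $q(p)\le\nu(p)$ and $\|\nu(p)-q(p)\|\le\beta$. Define $G_j(p)=F_j+\Gamma_j(q(p))$ for $p\ne0$.

**Its optimum is $O(\mathrm{OPT})$.** Fix an optimal solution of $\mathcal P$, and keep its assignment of the retailers that are not small. Let $W_{j\omega}$ be the total size of the small retailers of direction $\omega$ that it sends to $j$.

For each small $i$, send $\|b_i\|/\theta$ units of flow from its hub to its optimal facility. This costs at most $4\,\mathrm{OPT}/\theta$. For each direction, each hub sends at least its number of packets. By flow integrality, the packets can be assigned at no greater cost so that $j$ receives at most $\lceil W_{j\omega}/\theta\rceil$ of direction $\omega$. For the resulting counts $p$ at $j$, the vector $q(p)$ is at most the optimal load of $j$. Only facilities open in the optimal solution are used.

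**Returning to $\mathcal P$.** Take a δ-solution $(x_j,p_j)$ with $\delta=\beta^2\theta$, unpack the packets, and set $q_j=q(p_j)$. Units have size at most 1, so the cost is at most the unit cost plus the hub cost.

Since $\beta\theta/2\le\|\nu_t\|\le1$,

$$\|(\nu(x_j)-\nu(p_j))^+\|\le\delta\|p_j\|\le2\beta\|\nu(p_j)\| .$$

The true vectors of the units at $j$ exceed $\nu(x_j)$ by at most $3\beta\|\nu(x_j)\|\le6\beta\|\nu(p_j)\|$ in norm. Adding the leftovers and $\nu(p_j)-q_j$ gives

$$\|(b(S_j)-q_j)^+\|\le8\beta(\|q_j\|+\beta)+2\beta\le\varepsilon(\|q_j\|+1).\qquad∎$$

### A.3 Proof of Proposition 2

The dual viewpoint below was suggested by finiteness principles for Lipschitz selections (Fefferman and Shvartsman, 2018), although no result from that theory is needed.

Cut $\mathbb R_+^T$ by the hyperplanes $\pi\cdot(p-p')=0$, over all distinct $p,p'\in\mathbb Z_+^T$ of norm at most $K$. Refine the resulting rational fan to a simplicial fan. Let $\Lambda$ consist of the primitive integer generators of its rays.

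Expanding $\pi$ in a cone that contains it gives $\pi=\sum_{\ell\in\Lambda}\alpha_\ell(\pi)\ell$. The functions $\alpha_\ell\ge0$ are well defined, continuous, and piecewise linear on $\mathbb R_+^T$. They therefore have a common Lipschitz constant $C_0$.

For every narrow $B$, the function $h_B$ is linear on each cone. Hence

$$h_B(\pi)=\sum_{\ell\in\Lambda}\alpha_\ell(\pi)\,h_B(\ell).\tag{4}$$

Consider the vectors $(\bar x_v+\mathrm{out}_v-\mathrm{in}_v-a_v)_{v\in V}$, where $\bar x_v\in\operatorname{conv}B_v$ and the net flow of each type on $e$ lies in $[-C_0c_e,C_0c_e]$. They form a compact convex set. If the claim fails, this set misses the nonnegative orthant. Separation then gives $\pi_v\in\mathbb R_+^T$ with

$$\sum_v\big(\pi_v\cdot a_v-h_{B_v}(\pi_v)\big)>C_0\sum_{e=uv}c_e\|\pi_u-\pi_v\| .$$

By (4) and the feasibility of the flows $f^\ell$, the left side equals

$$\sum_\ell\sum_v\alpha_\ell(\pi_v)\big(\ell\cdot a_v-h_{B_v}(\ell)\big)\le\sum_\ell\sum_{u,v}f^\ell_{uv}\big(\alpha_\ell(\pi_u)-\alpha_\ell(\pi_v)\big)\le C_0\sum_{e=uv}c_e\|\pi_u-\pi_v\| .$$

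This is a contradiction. The point $\bar x$ and the flow can be found by linear programming. ∎

### A.4 Proof of Proposition 3

Let $L=|\Lambda|$, and let $M$ be the largest entry of a vector in $\Lambda$. Set

$$\sigma=\frac1{8KLM},\qquad\eta=\frac{\sigma}{4L+T+2}\le\frac1{32KLM}.$$

Let $p_j^*$ be the counts in a fixed optimal solution.

**Step 1: scalar solutions.** For each $\ell\in\Lambda$, place $\ell\cdot a_i$ unit clients at retailer $i$. Give load $z$ at facility $j$ the cost

$$G_j^\ell(z)=\min\{G_j(p):\|p\|\le n,\ \ell\cdot p\ge z\},$$

where $\min\emptyset=\infty$. This universal facility location instance has optimum at most $M\cdot\mathrm{OPT}$. Compute a solution of cost $O(\mathrm{OPT})$, with loads $D_j^\ell$. Put $\varphi_j^0=\max_\ell G_j^\ell(D_j^\ell)$. Then

$$\sum_j\varphi_j^0=O(\mathrm{OPT}),\qquad D_j^\ell\le h_{A_j(\varphi_j^0)}(\ell).\tag{5}$$

It now suffices to serve the demands $D_j^\ell$, located at the facilities.

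**Step 2: a relaxation.** Use nonnegative variables $y_{jp}$ for plans $p$ of finite cost and norm at most $n$. For facilities $v\ne j$, a nonnegative variable $f^\ell_{vjp}$ represents $\ell$-flow from $v$ to $j$ when $j$ uses plan $p$. For a cost bound $\Psi$, impose

$$\begin{aligned}
&\sum_py_{jp}=1, &&\sum_{j,p}f^\ell_{vjp}=\sum_py_{vp}(D_v^\ell-\ell\cdot p)^+,\\
&f^\ell_{vjp}\le D_v^\ell\, y_{jp}, &&\sum_vf^\ell_{vjp}\le y_{jp}(\ell\cdot p-D_j^\ell)^+,
\end{aligned}\tag{6}$$

$$\sum G_j(p)y_{jp}+\sum d_{vj}f^\ell_{vjp}\le\Psi.\tag{7}$$

Return the demands $D^\ell$ to the retailers and then follow the optimal assignment. This flow has net outflow $D_v^\ell-\ell\cdot p_v^*$ at each facility $v$. Shortcutting its paths gives an integral solution $(y^*,f^*)$ of (6), with $y^*_{jp_j^*}=1$ and cost $\Psi^*=O(\mathrm{OPT})$.

Given any $(y,f)$ satisfying (6)–(7), the remaining steps do one of two things. They produce the required output at cost $O(\mathrm{OPT}+\Psi)$, or they produce an inequality of polynomial encoding length that holds at $(y^*,f^*)$ and fails at $(y,f)$. When $\Psi\ge\Psi^*$, the ellipsoid method must therefore reach the first outcome in polynomial time. We try $\Psi=0$, and then double $\Psi$ starting from the smallest positive cost coefficient. This succeeds with $\Psi\le2\Psi^*$.

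**Step 3: classification.** Put

$$\varphi_j^1=\max\Big\{\varphi_j^0,\ \frac1\eta\sum_pG_j(p)y_{jp}\Big\},\qquad A_j=A_j(\varphi_j^1),\qquad u_j=u_j(\varphi_j^1).$$

By Markov's inequality, $\bar y_j:=\sum_{p\notin A_j}y_{jp}\le\eta$. Since $0\in A_j$, the point $\bar p_j:=\sum_{p\in A_j}y_{jp}\,p$ lies in $\operatorname{conv}A_j$.

Call $j$ *heavy* if $u_j>K$, and *light* otherwise. Ignore all flow that leaves light facilities. A plan $p$ is *ordinary* for $(j,\ell)$ if $j$ is heavy and $p\in A_j$, or if $j$ is light and $\ell\cdot p\le h_{A_j}(\ell)$. Otherwise it is *rare*, and then $p\notin A_j$. The flow $f^\ell_{vjp}$ inherits this label.

For fixed $\ell$, drop the superscript. Let $\mathrm{in}_j$ and $\mathrm{out}_j$ count ordinary flow, and let $r_j$ be the rare flow leaving $j$. From (5) and (6),

$$\begin{aligned}
D_j-\ell\cdot\bar p_j&\le\mathrm{out}_j-\mathrm{in}_j+r_j+\bar y_jD_j&&(j\text{ heavy}),\\
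D_j-h_{A_j}(\ell)&\le-\mathrm{in}_j&&(j\text{ light}).
\end{aligned}\tag{8}$$

For the first line, write the left side as $\bar y_jD_j+\sum_{p\in A_j}y_{jp}(D_j-\ell\cdot p)$ and separate positive and negative terms. With the sets $A_j$ and the labels held fixed, (8) holds for every solution of (6), including $(y^*,f^*)$.

We will choose budgets $\varphi_j\ge\varphi_j^1$, and plans $p_j\in A_j$ for heavy $j$. With $w_j=\lfloor u_j(\varphi_j)/K\rfloor$, the output is

$$B_j=2w_j\mathbf 1+\begin{cases}\{p_j\},&j\text{ heavy},\\ \{p\in A_j(\varphi_j):\|p\|\le K\},&j\text{ light}.\end{cases}$$

These sets are narrow. They lie in $Q_j(\varphi_j)$ because $2Tw_j\le\gamma u_j(\varphi_j)$.

For each $\ell$, we divide the capacity $h_{B_j}(\ell)$ as follows.

- A heavy facility has *main* capacity $\ell\cdot p_j$, a *reserve* of $w_j$, and a further $w_j$ for rare flow.
- A light facility has main capacity $h_{A_j}(\ell)\ge D_j$. The rest of its capacity, which is at least $2w_j$, is for rare flow.

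**Step 4: rare flow.** Fix $\ell$, and apply Lemma 1 to the following instance. The clients are the heavy $v$ with $r_v>\eta D_v$, with demands $Lr_v$. A site $s=(j,k)$, located at $j$, collects the plans that are rare for $(j,\ell)$ and satisfy $2^k\le\|p\|<2^{k+1}$.

Let $y_s\le1$ be the total $y$-value of these plans divided by η, omitting sites with $y_s=0$. Let $c_s$ be their least cost, and put $U_s=\eta LM2^{k+1}$. Let $x_{vs}$ be the fraction of $r_v$ that goes to $s$. By (6),

$$x_{vs}\le \frac{\eta D_vy_s}{r_v}\le y_s,\qquad \sum_vLr_vx_{vs}\le U_sy_s .$$

Lemma 1 serves these clients at cost $O(\Psi)$. Define $\varphi_j$ as the maximum of $\varphi_j^1$ and the costs of all sites opened at $j$, over all $\ell$.

Suppose $k$ is the largest class opened at $j$ for $\ell$. The total load on the sites of $j$ is then at most $16\eta LM2^k\le2^k/(2K)$, and $u_j(\varphi_j)\ge2^k$.

- If $u_j(\varphi_j)\ge K$, then $w_j\ge u_j(\varphi_j)/(2K)$ covers this load.
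- Otherwise $j$ is light and the load is below 1. The cheapest plan $p$ of the site lies in $B_j$. Being rare, it satisfies $\ell\cdot p\ge h_{A_j}(\ell)+1$, which again covers the load.

**Step 5: groups and reserves.** Form a multigraph with an edge for each triple $(v,j,\ell)$ that carries ordinary flow, weighted by that flow. Give a heavy facility mass $m_j=2LMu_j$. This is at least its weighted degree, because $\mathrm{out}_j\le D_j\le Mu_j$ and $\mathrm{in}_j\le Mu_j$ for each $\ell$. Give a light facility mass equal to its weighted degree.

Facilities of mass zero are light and serve their own demands. Apply Lemma 2 to the others.

A heavy facility has reserve $w_j\ge u_j/(2K)=2\sigma m_j$. It keeps $\sigma m_j$, and lends $\sigma f_e$ to the head of each outgoing edge $e$. All edges at a light facility are incoming. So, for each $\ell$, every node $v$ can dispose of $\sigma m_v$ units, and the total cost of reaching the lenders is at most $\sigma\Psi$. In this sense each group $S$ has a reserve of $\sigma m(S)$.

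The *excess* of a group is its total demand minus its total main capacity.

**Step 6: plans for closed groups.** For a closed group $S$, define the nonnegative linear function

$$E_S^\ell(y,f)=(\text{ordinary $\ell$-flow from $S$ to }J\setminus S)+\sum_{v\in S\text{ heavy}}(r_v^\ell+\bar y_vD_v^\ell).$$

Let $\tau^\ell$ be the least multiple of η strictly above its current value. By dynamic programming over $\sum p_j$, search for plans $p_j\in A_j$ for the heavy members of $S$ such that the excess is at most $L\tau^\ell$ for every $\ell$.

Suppose there are none. At $(y^*,f^*)$, each $\bar p_j$ is $p_j^*$ or 0, and belongs to $A_j$. Summing (8) over $S$ shows that these plans have excess at most $E_S^\ell(y^*,f^*)$. Hence $E_S^\ell(y^*,f^*)>L\tau^\ell$ for some $\ell$. The inequality

$$\sum_{\ell\in\Lambda}E_S^\ell/\tau^\ell\ge L$$

therefore holds at $(y^*,f^*)$, and it fails at the current point. It has polynomial encoding length, and we return it.

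Otherwise we keep the plans found. The excess of $S$ is then at most $LE_S^\ell+L\eta\, m(S)$. Indeed, $m(S)\ge1$ if $S$ has a heavy member, and the excess is nonpositive if it has none.

**Step 7: plans for the other groups.** Make every noncenter node a child of its center. Make the center of each leaning group a child of its parent's center. This gives trees rooted at the centers of the full groups.

Apply Lemma 3, using $A_j$ and $\bar p_j$ at heavy nodes and $\{0\}$ at light nodes. For fixed $\ell$, let $e_S$ be the sum of $\ell\cdot(\bar p_j-p_j)$ over the heavy nodes in the subtree of $c_S$. All these nodes have mass at most $m_{c_S}$, and $\operatorname{diam}A_j\le2u_j\le m_j/M$. Thus $|e_S|\le Tm_{c_S}$.

**Step 8: routing.** Fix $\ell$, and make four kinds of shipments.

1. Along each $\ell$-edge $e$ joining two different groups that are not closed, send $f_e$.
2. Charge every other $\ell$-edge $e$ between different groups to the earliest closed group containing one of its ends. The group of its tail sends $Lf_e$ units to the reserve of the charged group, crossing $e$ if necessary.
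3. Each heavy $v$ disposes of $Lr_v$ units. It uses the sites of Step 4 if $r_v>\eta D_v$, and its own group's reserve otherwise.
4. Each leaning group $S$ sends $e_S$ units from its center to its parent's center. A negative amount is sent in reverse.

Consider a closed group $S$. Items 2 and 3 remove $L$ times its outgoing ordinary and rare flow. By Step 6 and $\bar y_vD_v\le\eta m_v$, its remaining excess is at most $2L\eta\, m(S)$. The edges charged to $S$ weigh at most $\eta\, m(S)$, so item 2 uses at most $L\eta\, m(S)$ of its reserve. So does item 3. The total claim on the reserve is at most $4L\eta\, m(S)\le\sigma m(S)$.

Now consider a group that is not closed. After item 4, its excess is what it would be under the plans $\bar p_j$, except that a full group retains an extra $e_S\le T\eta\, m(S)$. In items 1–3 it sends at least its outgoing ordinary and rare flow, and receives at most its incoming ordinary flow. By (8), its remaining excess is at most $(T+1)\eta\, m(S)$. Together with item 3, the claim on its reserve is at most $(L+T+1)\eta\, m(S)\le\sigma m(S)$.

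Inside each group, route through the center. Demand above main capacity, which occurs only at heavy nodes, goes to the center. The shipments above also pass through it. What is left goes to unused main capacity and to the reserve, which suffice by the preceding two paragraphs.

These movements total $O(m(S))$ units. For item 4, note that its net effect at a center is, up to sign, the group's own rounding error, plus $e_S$ if the group is full. The cost inside $S$ is therefore $O(m(S)\rho_S)$. By (3), these costs and the cost of item 4 sum to $O(\Psi)$. Items 1–3 also cost $O(\Psi)$. Finally, $\sum\varphi_j=O(\mathrm{OPT}+\Psi)$. ∎

### A.5 Proof of Proposition 4

The vector flow of Proposition 2 stays inside the components of $N$. Hence every union $W$ of components satisfies $\sum_W\bar x_v\ge a(W)$. Narrow sets have diameter at most $2K$, so Lemma 3 gives $p_v\in B_v$ with

$$\Big\|\Big(a(W)-\sum_{v\in W}p_v\Big)^+\Big\|\le2TK.\tag{9}$$

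**Growing clusters.** Let $\varphi_j$ be the initial budgets. Start at time 0 with the components of $N$ as clusters. At time $t$, a cluster is *active* if it is not self-sufficient under the budgets $\max\{\varphi_j,t\}$.

Each active cluster $W$ increases a variable $z_W$, initially zero, at unit rate. Suppose nodes $u,v$ lie in different clusters, and the $z_W$ of the sets separating them sum to $d_{uv}$. We then add $uv$ to an edge set $H$ and merge the two clusters. Simultaneous events are handled one at a time. With the components of $N$ contracted, $H$ is a forest and every cluster is a subtree.

Let $\mu(t)$ be the number of active clusters. An active cluster must separate some retailer from its optimal facility, or contain a facility with $G_j(p_j^*)>t$. Otherwise the optimal counts would make it self-sufficient. The sets separating $i$ from $j$ have total $z$-value at most $d_{ij}$, and the clusters at any one time are disjoint. Therefore

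$$\int_0^\infty\mu(t)\,dt\le\mathrm{OPT}.\tag{10}$$

In particular, all clusters eventually become inactive. Activity changes only at merges and at times $G_j(p)$, so the process runs in polynomial time.

**Settling cores.** We also maintain a partition of each cluster into *parts*. Each active cluster has one distinguished part, its *core*. All other parts are self-sufficient under the budgets bought so far, which never exceed $\max\{\varphi_j,t\}$. Initially the parts are the components of $N$. When two active clusters merge, their cores are united.

Suppose a cluster $W$ with core $Z$ is found inactive after an event at time $t$. We *settle* $Z$ by choosing at most $C_2=O(1)$ *special* facilities in $W$.

- If $W$ has a root under the budgets $\max\{\varphi_j,t\}$, choose one such root.
- Otherwise, give each part other than $Z$ vectors from its currently bought sets $Q_j$ that sum exactly to its demand. Give $Z$ the vectors from (9). Their total has shortfall at most $2TK$. Since $W$ is inactive, there are also $x_j'\in Q_j(\max\{\varphi_j,t\})$ that sum to $a(W)$. All these vectors have norm at most $2K'$. Choose the facilities replaced in Lemma 4.

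Raise the budgets of the special facilities to $\max\{\varphi_j,t\}$, and unite $Z$ with the parts that contain them. The new part is self-sufficient. In the second case, this holds because the untouched parts are exactly balanced and the sets $Q_j$ are downward closed.

Buy the edges of $H$ on the paths, in the contracted forest, that join the nodes of $Z$ and the special facilities to one another. Let $H'$ be the set of all edges bought. At the end, every part is self-sufficient and connected in $N\cup H'$. Hence every component of $N\cup H'$ is self-sufficient.

**Cost.** No new cores are created, so at most $\mu(t)$ settlements occur after time $t$. By (10), the settlement times sum to at most OPT. The budgets therefore rise by at most $C_2\,\mathrm{OPT}$.

The length of each edge of $H'$ equals the total $z$-value of the sets separating its ends. Thus

$$d(H')=\int_0^\infty\sum_{W\text{ active at }t}\deg_{H'}(W)\,dt .$$

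Fix a time $t$ at which no event occurs, and contract the current clusters. The edges of $H'$ between them form a forest. An inactive leaf of this forest contains an end of a path bought at a later settlement. Nodes of a core lie in active clusters until that core is settled, so this end is a special facility. Hence there are at most $C_2\,\mu(t)$ inactive leaves.

The nonisolated nodes of a forest have average degree below 2. So the active degrees sum to at most $(2+C_2)\mu(t)$. By (10), $d(H')=O(\mathrm{OPT})$. ∎

### A.6 Proof of Theorem 2

Each edge of $N$ has $c_e\ge1$, so $d(N)\le\sum c_ed_e=O(\mathrm{OPT})$. The vector flow of Proposition 2 also costs $O(\mathrm{OPT})$. Let $l_v=a_v+\mathrm{in}_v-\mathrm{out}_v\le\bar x_v$ be its net loads. Apply Proposition 4, and let $\varphi_j$ now denote the final budgets.

Consider a component $W$ of the enlarged graph. Apply Lemma 3 on a spanning tree of $W$ to obtain $p_v\in B_v$. Every subtree error is at most $2TK$, and (9) holds. We modify $p$ to an integral $p'$ with $\sum_Wp'_v\ge a(W)$.

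- If $W$ has a root $j$, add the missing vector $(a(W)-\sum_W p_v)^+$ to $p_j$. Its norm is at most $2TK\le\gamma u_j(\varphi_j)$.
- Otherwise, use self-sufficiency and Lemma 4 to replace $O(1)$ of the $p_j$ by other vectors of $Q_j(\varphi_j)$. All these vectors have norm at most $2K'$.

In both cases $\sum_W\|p'_v-p_v\|=O(1)$.

Put $l'_v=l_v+p'_v-\bar x_v\le p'_v$. All subtree sums of $l'-l$ are $O(1)$, and $\sum_Wl_v=a(W)$. Adjust $l'$ by $O(1)$ in total so that it sums to $a(W)$ and stays at most $p'$. A coordinate can always be lowered, since net loads may be negative. It can be raised as needed because $\sum_Wp'_v\ge a(W)$.

Now $l'-l$ sums to zero and has bounded subtree sums. It is therefore realized by $O(1)$ flow on each tree edge. Doing this in every component serves $a$ by the integer capacities $p'$ at cost $O(\mathrm{OPT})$. One minimum-cost flow per type gives an assignment with counts $x_j\le p'_j$ and no greater cost.

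Finally, write $u=u_j(\varphi_j)$. Some $p\in A_j(\varphi_j)$ satisfies $\|(x_j-p)^+\|\le2\gamma u=\delta^2u/2$. If $\|p\|\ge\delta u/2$, then $p$ is a valid plan. Otherwise $\|x_j\|\le\delta u$, and any plan of norm $u$ in $A_j(\varphi_j)$ is valid. The facility costs total at most $\sum\varphi_j=O(\mathrm{OPT})$. ∎

### A.7 Proof of Corollary 1

(a) Let $\hat q$ be the componentwise maximum of $q$ and $\max\{1,\|q\|/(\kappa\Delta)\}\mathbf 1$. Replace $\Gamma_j(q)$ by the nondecreasing function $\Gamma_j(\hat q)$. The load $q$ of any nonempty set of retailers satisfies $\hat q=q$, so OPT is unchanged. Apply Theorem 1 with accuracy $\varepsilon/(2\kappa\Delta)$. Since $b_{\max}\le\kappa\Delta$, inequality (2) gives $b(S_j)\le(1+\varepsilon)\hat q_j$.

(b) Let $\Gamma_j$ be 0 up to $C_j$ and ∞ above it, and use accuracy $\varepsilon/2$. A finite cost forces $q_j\le C_j$, and (2) gives the claim.

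(c) Replace $\Gamma_j(q)$ by $\Gamma_j(\lceil q\rceil)$, and use accuracy $1/(3\Delta)$. Finite costs force $\|q_j\|\le\Delta$ and $b_{\max}\le\Delta$. The overload is then below 1, so $b(S_j)\le\lceil q_j\rceil$. ∎

### A.8 Proof of Theorem 3

(a) Petrank (1994) proves that there are constants $B$ and $\beta>0$ for which the following is NP-hard. We are given triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=n$ and each element lies in at most $B$ triples. We must distinguish instances with $n$ disjoint triples from instances with at most $(1-\beta)n$.

Let $X$ be the facilities and $Y\cup Z$ the retailers. Join $x$ to $y$ and to $z$ for each triple $(x,y,z)$. For an integer $r\ge1$, use the graph distance truncated at $r+1$. Color the retailers with colors $1,\dots,H$, where $H=(2B)^{r+2}$, so that retailers within graph distance $r+1$ get different colors.

Put $s_c=3Hc^2+c$ and $R=12H^3$. The sum $s_c+s_{c'}$ determines $c+c'$ and $c^2+c'^2$, and hence the pair $\{c,c'\}$. Give a retailer of color $c$ the vector $(R+s_c,R-s_c)$. All these vectors have norm $2R$. Their entries lie in $[2R/3,4R/3]$, which rescales to $[1,2]$. Let $\Gamma_x(q)=0$ if $q\le b_y+b_z$ for some triple $(x,y,z)$, and $\Gamma_x(q)=\infty$ otherwise.

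If there are $n$ disjoint triples, then $\mathrm{OPT}\le4Rn$.

Now let $\varepsilon<1/(6R)$, and take any ε-solution of finite cost. Its overloads are below 1. So the integer load of each open $x$ is at most $b_y+b_z$ for some triple $(x,y,z)$. Each facility thus has at most two retailers, and hence exactly two. Their sum equals $b_y+b_z$, so they have the colors of $y$ and $z$. If both are within distance $r$ of $x$, they are $y$ and $z$ themselves.

The facilities for which this happens give disjoint triples. In a negative instance, the cost is therefore at least $\beta n\cdot2R(r+1)$. The gap is $\beta(r+1)/2$. Since $R=2^{O(r)}$, we may take $r=\Omega(\log(1/\varepsilon))$.

(b) We encode interval covering with choices, in the spirit of Arkin et al. (2015). Take a 3-SAT formula. Number its literal occurrences $1,\dots,n$ so that the occurrences of each literal are consecutive. Occurrence $i$ is a retailer with $b_i=(R^i,R^{n+1-i})$, where $R>2\lambda$ is an integer. All distances are zero.

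The *box* of an interval $[g,h]$ is $\{q:q\le(2R^h,2R^{n+1-g})\}$. It contains $b([g,h])$, but it does not contain $b_i/\lambda$ for any $i\notin[g,h]$.

Each variable has one facility, whose cost is zero on the boxes of its two literals. Each clause has two facilities, whose cost is zero on the boxes of its three single occurrences. All other costs are infinite.

A satisfying assignment gives $\mathrm{OPT}=0$. The variable facilities take the true occurrences, and the clause facilities take the at most two false occurrences of each clause.

Conversely, suppose $\Gamma_j(b(S_j)/\lambda)<\infty$ for all open $j$. Each variable facility serves occurrences of only one literal. Each clause facility serves at most one occurrence, which belongs to its own clause. So every clause has an occurrence served by a variable facility. Making these literals true satisfies the formula. ∎
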